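# The Gaussian Price of Perception: A Central Limit Theorem Without a Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restoration at perfect perceptual quality at least doubles the inherent uncertainty of an inverse problem. The factor is close to two if the divergence of the posterior from a Gaussian is small relative to the dimension. We determine when superposing independent components produces this regime. Our main result is that the normalized sum of $n$ independent isotropic subgaussian vectors in $\mathbb{R}^d$ lies within Wasserstein distance $O(\sqrt{d/n})$ of a Gaussian. This order is optimal, and the number of components needed for a given accuracy per coordinate does not depend on $d$. No density, convexity or spectral gap is assumed, whereas earlier bounds in this generality require $n \gg d$. For arbitrary laws of finite variance we give a necessary and sufficient condition: the central limit theorem holds uniformly in the dimension exactly when a single component cannot be restored from very noisy observations. As consequences, we obtain the Gaussian price of perception for superposed sources, and we show that subgaussian posteriors with bounded Fisher information per coordinate approach this price only by being nearly Gaussian.

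## 1 Introduction

Realistic restoration has a cost. Blau and Michaeli [6] measured it in distortion. Cohen, Rivlin and Freedman [10] (see also [11]) measured it in uncertainty, the entropy power of the error. At perfect perceptual quality, their uncertainty-perception function $U$ satisfies

$$2N(X|Y) \le U(0) \le 2N(X|Y)\,e^{2\gamma}, \qquad \gamma \triangleq \tfrac1d D_{KL}(X, X_G|Y), \tag{1}$$

where $X_G$ is the Gaussian fit to the posterior. They point out that the price is essentially a factor of two when $d$ is so large that $e^{2\gamma}\approx 1$. Dimension alone does not ensure this, since $\gamma$ does not change with $d$ for a posterior with i.i.d. coordinates. The classical source of Gaussianity is superposition [4]. We therefore ask whether a number of components *independent of the dimension* makes $\gamma$ small.

Existing central limit theorems do not answer this question. Consider the Wasserstein distance from a normalized sum of $n$ isotropic vectors to a Gaussian. On the line, Rio [25] proved the optimal order $n^{-1/2}$. In $\mathbb{R}^d$, the bounds of Zhai [27], of Eldan, Mikulincer and Zhai [16], and of Bonis [7] are of order $d/\sqrt n$ at best. They improve on the trivial bound $\sqrt{2d}$ only when $n\gtrsim d$. The order $\sqrt{d/n}$ is known when the summands have a good Stein kernel [22], as under a spectral gap [12] or uniform log-concavity [17]. Such hypotheses also underlie the entropy jump inequalities of [2, 3, 15] and the recent entropic limit theorems of [14, 23]. They exclude every discrete law, and a spectral gap also excludes laws with well-separated modes.

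This paper removes these hypotheses. Its contributions are the following: (i) A central limit theorem of the optimal order $\sqrt{d/n}$ for all subgaussian vectors. (ii) A characterization, assuming only finite variance, of the families of laws that obey the central limit theorem uniformly in the dimension. (iii) Dimension-free upper and lower bounds on the price of perception. Table 1 collects our notation.

Two recent results enter the proof of (i). One is van Handel's convex-order form of Talagrand's subgaussian comparison theorem [20]. The other is a log-concave coupling, essentially due to Hua, Song and Tudose [21]. We also draw on Lindeberg replacement with a growing Gaussian part [27], on induction over the number of summands as in [25], and on the passage from Stein kernels to transport [22]. The new step is to borrow the noise that the coupling requires from summands already replaced, and to bound the cost of doing so by the very distance being estimated.

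Table 1: Notation.

| Name | Definition |
|---|---|
| Entropy Power | $N(X\vert Y) \triangleq \frac{1}{2\pi e}e^{\frac2d h(X\vert Y)}$, where $h$ is differential entropy. |
| Fisher Information | $J(Z) \triangleq \mathbb{E}\Vert\nabla \log p_Z(Z)\Vert^2$. |
| Wasserstein Distance | $W_2(Z,Z')^2 \triangleq \min \mathbb{E}\Vert Z-Z'\Vert^2$ over all couplings. |
| Gaussian Noise | $G_v\sim\mathcal N(0,vI)$, independent of what it is added to; $G \triangleq G_1$. |
| Isotropic | $\mathbb{E}V=0$ and $\mathbb{E}VV^T=I$. |
| $\kappa$-Subgaussian | $\mathbb{E}e^{\langle\theta,V\rangle}\le e^{\kappa\Vert\theta\Vert^2/2}$ for all $\theta\in\mathbb{R}^d$. |

## 2 The Gaussian Regime of the Uncertainty-Perception Tradeoff

**Problem Formulation** Following [10], an estimator $\hat X$ of $X\in\mathbb{R}^d$ is independent of $X$ given the observation $Y$. The function $U(P)$ is the least value of $N(\hat X-X|Y)$ among estimators within conditional divergence $P$ of the posterior. At $P=0$ only the posterior sampler $X'$ is feasible, so $U(0)=N(X'-X|Y)$. Given $Y$, the vector $X_G$ is Gaussian with the posterior mean and covariance. Then (1) follows from the entropy power inequality and the maximum entropy principle.

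**Assumption 1** (Superposition)**.** *The components $V_1,\dots,V_n\in\mathbb{R}^d$ are independent and isotropic, and $S_n\triangleq n^{-1/2}(V_1+\dots+V_n)$.*

The coordinates within a component may be arbitrarily dependent. We study the distance to Gaussianity per coordinate,

$$\omega_n\triangleq \frac{W_2(S_n,G)}{\sqrt d}. \tag{2}$$

**A Dimension-Free Central Limit Theorem** Our main result bounds (2) using only the tails of one-dimensional marginals.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If every $V_i$ is $\kappa$-subgaussian, then for all $n$ and $d$:*

1. *Optimal rate:* $\omega_n\le C\kappa/\sqrt n$. *Consequently, for every $t>0$,*
$$\frac1d D_{KL}(S_n+G_t,\,G_{1+t})\le\frac{C^2\kappa^2}{2tn}.$$
2. *Arbitrary spectrum: for every matrix $B$ with $d$ columns,*
$$W_2(BS_n,BG)\le \frac{C\kappa\log(2n)}{\sqrt n}\,\|B\|_{HS}.$$

Thus, up to a factor depending on $\kappa$, every subgaussian vector converges as fast as a vector of independent signs. The second part depends only on the total energy $\|B\|_{HS}^2$ of the signal and not on its resolution.

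**An Exact Criterion** Now let the components be copies of an arbitrary isotropic vector $V$. Define its *restorability* at noise level $k$ by

$$\ell_V(k)\triangleq\frac1d\,\mathbb{E}\big\|\mathbb{E}[V\,|\,V+G_k]\big\|^2. \tag{3}$$

This is the fraction of the energy of $V$ that the best denoiser recovers. It controls $\omega_n$ from both sides.

**Theorem 2.** *For every isotropic $V$, every $n$ and every $k\ge1$,*

$$\sqrt{\ell_V(k)}-\sqrt{\frac nk}\ \le\ \omega_n\ \le\ 2\sqrt{\ell_V(k)}+\frac{3Ck}{\sqrt n}.$$

**Corollary 1.** *Let $\mathcal F$ be a family of isotropic laws, of possibly different dimensions. The following are equivalent.*

- (a) $\sup_{\mathcal F}\omega_n\to0$ *as $n\to\infty$.*
- (b) *For every $t>0$,* $\sup_{\mathcal F}\frac1dD_{KL}(S_n+G_t,G_{1+t})\to0$ *as $n\to\infty$.*
- (c) $\sup_{\mathcal F}\ell_V(k)\to0$ *as $k\to\infty$.*
- (d) *For every $\varepsilon>0$ there is $\kappa$ such that each member of $\mathcal F$ is within $W_2$-distance $\varepsilon\sqrt d$ of an isotropic $\kappa$-subgaussian law.*

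On the line, (d) says that $V^2$ is uniformly integrable, which is Lindeberg's condition for a family of laws. Condition (c) is therefore the form that Lindeberg's condition takes when the dimension is unbounded.

**The Price of Perception** We now return to (1). The first part below shows that superposition closes the gap between its two sides. The second is a converse, and it assumes neither superposition nor linear measurements.

**Theorem 3.** *The uncertainty at perfect perceptual quality obeys the following bounds.*

1. *Superposed sources. Let $X=B(S_n+G_t)$ with $B$ invertible and $t>0$. Let $Y=AX+\Xi$, where $A$ is any matrix and $\Xi$ is independent nondegenerate Gaussian noise. Let $\Sigma$ be the error covariance of the best linear estimator. Then $\gamma\le\omega_n^2/(2t)$ and*
$$e^{-\omega_n^2/t}\,|\Sigma|^{1/d}\ \le\ N(X|Y)\ \le\ \tfrac12U(0)\ \le\ |\Sigma|^{1/d}.$$
2. *Subgaussian posteriors. Let $(X,Y)$ be arbitrary. Suppose that almost every posterior, after an affine map to isotropic position, is $\kappa$-subgaussian with Fisher information at most $Ld$. Then*
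$$\frac{\gamma^3}{8C^2\kappa^2L}\ \le\ \log\frac{U(0)}{2N(X|Y)}\ \le\ 2\gamma.$$

For $\kappa$-subgaussian components, the first part bounds the price $U(0)/N(X|Y)$ by $2e^{C^2\kappa^2/(tn)}$, for every dimension and every linear degradation. Taking $A=0$ shows that condition (c) is also necessary for $\gamma$ to vanish uniformly at every $t>0$. By the second part, for fixed $\kappa$ and $L$, the sufficient condition $e^{2\gamma}\approx1$ of [10] is also necessary for a price near two.

**Distortion at Perfect Perception** The distortion $D(0)\triangleq\frac1d\mathbb{E}\|X'-X\|^2$ approaches its Gaussian value as well.

**Corollary 2.** *In the setting of the first part of Theorem 3,*

$$0\le \tfrac2d\,\mathrm{Tr}\,\Sigma-D(0)\le 2\|\Sigma\|_{op}\,\omega_n^2/t.$$

## 3 Analytic Evaluation

We examine the scope and sharpness of Theorem 1 on three examples.

**Strong Dependence** Let $u$ be uniform on $\{\pm1\}^{d/2}$, and let $\pi$ be any bijection of this cube with $\mathbb{E}\,u\,\pi(u)^T=0$. An invertible linear map over $\mathbb F_2$ whose rows have weight at least two is an example. The vector $V=(u,\pi(u))$ is isotropic, and it is $2$-subgaussian by the Cauchy–Schwarz inequality. Each half of $V$ determines the other. Yet after $O(\varepsilon^{-2})$ superpositions, the two halves are within $\varepsilon$ per coordinate of independent Gaussians, whatever $d$ and $\pi$ are.

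**The Rate Is Optimal** Let $V$ be uniform on $\{\pm1\}^d$. Each coordinate of $S_n$ lies in a progression of step $s=2/\sqrt n$. The interval $[-1,1]$ contains at least $1/s$ disjoint intervals of length $s$. On each of them, the squared distance to the progression integrates to $s^3/12$ and the Gaussian density exceeds $0.24$. Hence $\omega_n^2\ge0.08/n$ for all $n$ and $d$.

**The Tail Exponent Is Optimal** Fix $1\le\beta<2$, and draw $m=\lceil e^{d/\log d}\rceil$ independent uniform points $g_j\in\{\pm1\}^d$. For $\|\theta\|\le1$, the variables $\exp|\langle\theta,g_j\rangle|^\beta$ have mean at most a constant $C_\beta$. They are bounded by $b=\exp(d^{\beta/2})$ and are $2db$-Lipschitz in $\theta$. By Hoeffding's inequality, their average exceeds $C_\beta+1$ with probability at most $e^{-2m/b^2}$.

Take a union bound over a $1/(2db)$-net of the unit ball, of size $e^{O(d^2)}$, and apply Hoeffding's inequality also to the entries of $\frac1m\sum_j g_jg_j^T$. For large $d$ this gives points with

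$$\sup_{\|\theta\|\le1}\frac1m\sum_j e^{|\langle\theta,g_j\rangle|^\beta}\le C_\beta+2,\qquad \frac1m\sum_jg_jg_j^T\succeq \frac I4 .$$

Let $V$ be a uniform choice among the $\pm g_j$, put in isotropic position. Then $\mathbb{E}\exp|\langle\theta,V\rangle/2|^\beta\le C_\beta+2$ for all unit $\theta$. However, $S_n$ takes at most $(2m)^n$ values, so the Gaussian distortion-rate function [13] gives $\omega_n\ge(2m)^{-n/d}$. For every fixed $n$, this bound tends to $1$ as $d\to\infty$. No tail exponent below two yields a dimension-free theorem, even at a slower rate.

## 4 Conclusion

Superposition makes a subgaussian source nearly Gaussian per coordinate, at the optimal rate and uniformly in the dimension. For general sources, the only obstruction is a part of the signal that remains restorable under overwhelming noise. These facts identify sources for which perfect perception costs a factor close to two in uncertainty. Our applications concern the endpoint $P=0$. We have not determined the optimal dependence on $\kappa$, or whether the logarithm in the second part of Theorem 1 is needed.

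## A Preliminaries

All random vectors have finite second moments. We use the following standard facts.

**(F1)** [13] Gaussians maximize entropy for a given covariance. For independent $Z,Z'$ we have $h\big(\frac{Z-Z'}{\sqrt2}\big)\ge\frac12h(Z)+\frac12h(Z')$ and $J\big(\frac{Z-Z'}{\sqrt2}\big)\le\frac12J(Z)+\frac12J(Z')$.

**(F2)** [13] $\frac{d}{dT}h(Z+G_T)=\frac12J(Z+G_T)$, and this derivative is non-increasing in $T>0$.

**(F3)** [26, 24] If $Z^*$ is Gaussian with covariance $\Sigma$, then
$$\|\mathbb{E}Z-\mathbb{E}Z^*\|^2\le W_2(Z,Z^*)^2\le2\|\Sigma\|_{op}D_{KL}(Z,Z^*).$$
If $Z$ is isotropic, then $D_{KL}(Z,G)\le W_2(Z,G)\sqrt{J(Z)-d}$.

**(F4)** [19] $\mathbb{E}\|Z-\mathbb{E}[Z|Z+G_k]\|^2\le2k\,I(Z;Z+G_k)\le\mathrm{Tr}\,\mathrm{Cov}(Z)$.

**(F5)** [1, Theorem 8.3.1] Suppose the law of $Z_s$ is weakly continuous on $[0,1]$, and $\frac d{ds}\mathbb{E}f(Z_s)=\mathbb{E}\langle v_s(Z_s),\nabla f(Z_s)\rangle$ on $(0,1)$ for all $f\in C_c^\infty$. Then $W_2(Z_0,Z_1)^2\le\sup_s\mathbb{E}\|v_s(Z_s)\|^2$.

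**(F6)** [8] A probability density $e^{-\phi}$ with $\nabla^2\phi\succeq I/K$ is the law of $F(G)$ for some $\sqrt K$-Lipschitz map $F$.

The deepest result that we quote is the following.

**Lemma 1** (**Subgaussian Comparison** [20])**.** *There is an absolute constant $c_0$ such that $\mathbb{E}f(V)\le\mathbb{E}f(G_{c_0\kappa})$ for every centered $\kappa$-subgaussian vector $V$ and every convex $f:\mathbb{R}^d\to\mathbb{R}$.*

We also need to convert a transport bound into bounds on entropy and Fisher information.

**Lemma 2** (**Smoothing**)**.** *Let $Z$ be centered with covariance $vI$, and suppose $W_2(Z,G_v)\le w$. For every $T>0$,*

$$D_{KL}(Z+G_T,G_{v+T})\le\frac{w^2}{2T},\qquad J(Z+G_T)\le\frac{2d}{v+T}+\frac{4w^2}{T^2}.$$

*Proof.* We have $D_{KL}(x+G_T,y+G_T)=\|x-y\|^2/(2T)$. Averaging over an optimal coupling and using joint convexity gives the first bound. Now apply (F2), then (F1) at time $T$ and the first bound at time $T/2$:

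$$\frac T4J(Z+G_T)\le h(Z+G_T)-h(Z+G_{T/2})\le\frac d2\log\frac{v+T}{v+T/2}+\frac{w^2}T\le\frac{dT}{2(v+T)}+\frac{w^2}T.\qquad\square$$

## B Proof of Theorem 1

We may assume that each $V_i$ takes finitely many values. Indeed, conditional expectations of $V_i$ on increasingly fine finite partitions converge to $V_i$ in $L^2$, and they are $\kappa$-subgaussian by Jensen's inequality. Their covariances tend to $I$. Put in isotropic position, they still converge to $V_i$ in $L^2$ and are eventually $2\kappa$-subgaussian. The reduction therefore only doubles $C$.

Set $K\triangleq2c_0\kappa$. Lemma 1 with $f=\|\cdot\|^2$ shows that $K\ge2$.

We first complete each component to an exact Gaussian. The coupling is essentially that of [21], and the formula for $\tau$ follows [9].

**Lemma 3** (**Gaussian Completion**)**.** *Let $V$ be isotropic, $\kappa$-subgaussian and finitely supported. One can define a random vector $\Delta$ and a random matrix $\tau$ jointly with $V$ such that*

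$$V+\Delta\sim\mathcal N(0,KI),\qquad\|\tau\|_{op}\le K,\qquad\mathbb{E}\tau=(K-1)I,$$

*and such that every Lipschitz $C^1$ map $u:\mathbb{R}^d\to\mathbb{R}^d$ satisfies*

$$\mathbb{E}[\langle\Delta,u(\Delta)\rangle\,|\,V]=\mathbb{E}[\langle\tau,\nabla u(\Delta)\rangle_{HS}\,|\,V]. \tag{4}$$

*Proof.* Let $V=x_j$ with probability $p_j>0$, and let $Z\sim\mathcal N(0,KI)$. For affine functions $l_j(z)=a_j+\langle b_j,z\rangle$, put $f=\max_jl_j$ and

$$\Phi\triangleq\mathbb{E}\log\sum_je^{l_j(Z)}-\sum_jp_jl_j(x_j)\ \ge\ \Phi_\infty\triangleq\mathbb{E}f(Z)-\sum_jp_jl_j(x_j).$$

Since $Z$ and $V$ are centered, $\Phi$ is unchanged when one affine function is added to all the $l_j$. We may therefore minimize it over the subspace $l_1=0$. On this subspace, $\Phi_\infty$ is positive away from the origin:

- If $f$ is not affine, strict Jensen's inequality and Lemma 1 give $\mathbb{E}f(Z)>\mathbb{E}f(G_{K/2})\ge\mathbb{E}f(V)\ge\sum_jp_jl_j(x_j)$.
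- If $f$ is affine, all slopes equal $b_1=0$. Then $\Phi_\infty=\max_ja_j-\sum_jp_ja_j$, which is positive unless all $a_j$ equal $a_1=0$.

As $\Phi_\infty$ is continuous and positively homogeneous, $\Phi$ is coercive on the subspace. It therefore attains its global minimum. With $\pi_j\triangleq e^{l_j}/\sum_ie^{l_i}$, the first-order conditions read

$$\mathbb{E}\pi_j(Z)=p_j,\qquad\mathbb{E}[Z\pi_j(Z)]=p_jx_j.$$

Given $Z$, let $V=x_j$ with probability $\pi_j(Z)$, and set $\Delta=Z-V$. Then $V$ has the correct law and $\mathbb{E}[\Delta|V]=0$. In particular, $\mathrm{Cov}(\Delta)=(K-1)I$.

Each $\log\pi_j$ is concave, so (F6) applies to the conditional law of $\Delta$. We may thus realize $\Delta=F_V(g)$, where $F_V$ is $\sqrt K$-Lipschitz and $g$ is a standard Gaussian independent of $V$. Let $g'$ be another independent standard Gaussian, and put $g_r=rg+\sqrt{1-r^2}\,g'$. Define

$$\tau\triangleq\int_0^1\nabla F_V(g_r)\,\nabla F_V(g)^T\,dr,$$

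so that $\|\tau\|_{op}\le K$. For Lipschitz functions $\varphi,\psi$, the Gaussian covariance identity states that $\mathrm{Cov}(\varphi(g),\psi(g))=\int_0^1\mathbb{E}\langle\nabla\varphi(g_r),\nabla\psi(g)\rangle dr$. Applying it to corresponding coordinates of $F_V$ and $u\circ F_V$ and summing gives (4). Taking $u$ linear gives $\mathbb{E}\tau=\mathrm{Cov}(\Delta)$. $\square$

Next we use $m(K-1)$ units of Gaussian variance to convert $m$ components, and recover $mK$ units.

**Lemma 4** (**Batch Replacement**)**.** *Let $R=R_0+G_T$, with $T>0$, be independent of $V_1,\dots,V_m$. Put*

$$Z_0=R+\sum_{i\le m}V_i+G_{m(K-1)},\qquad Z_1=R+G_{mK}.$$

*Then*

$$W_2(Z_0,Z_1)^2\le\frac{Km}2J(R),\qquad W_2(BZ_0,BZ_1)^2\le\frac{Km}{2T}\|B\|_{HS}^2.$$

*Proof.* Take independent triples $(V_i,\Delta_i,\tau_i)$ from Lemma 3, independent of $(R_0,G_T)$. The interpolation

$$Z_s=R+\sum_iV_i+\sqrt s\sum_i\Delta_i+\sqrt{1-s}\,G_{m(K-1)}$$

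has the required laws at $s=0$ and $s=1$. Let $M=\sum_i(\tau_i-(K-1)I)$. Its terms are independent and centered, so

$$\mathbb{E}M^TM=\sum_i\big(\mathbb{E}\tau_i^T\tau_i-(K-1)^2I\big)\preceq 2KmI,\qquad\text{and likewise}\quad \mathbb{E}MM^T\preceq2KmI. \tag{5}$$

Let $\rho$ be either $-G_T/T$ or the score $\nabla\log p_R(R)=\mathbb{E}[-G_T/T\,|\,R]$. In both cases $\mathbb{E}\nabla\varphi(R)=-\mathbb{E}[\rho\,\varphi(R)]$ for smooth $\varphi$ with bounded gradient.

Let $f$ be smooth with bounded derivatives. We differentiate $\mathbb{E}f(Z_s)$, use (4) for each $\Delta_i$, and integrate by parts in $G_{m(K-1)}$. We then integrate by parts in $R$, which is independent of all the other terms. This gives

$$\frac d{ds}\mathbb{E}f(Z_s)=\frac12\mathbb{E}\langle M,\nabla^2f(Z_s)\rangle_{HS}=-\frac12\mathbb{E}\langle M\rho,\nabla f(Z_s)\rangle.$$

Taking $f$ to be a function of $Bz$ shows that $BZ_s$ satisfies (F5) with velocity $-\frac12\mathbb{E}[BM\rho\,|\,BZ_s]$. Hence

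$$W_2(BZ_0,BZ_1)^2\le\tfrac14\mathbb{E}\|BM\rho\|^2.$$

Recall that $M$ and $\rho$ are independent. For $B=I$ and $\rho$ the score, (5) gives $\mathbb{E}\|M\rho\|^2\le2KmJ(R)$. For $\rho=-G_T/T$, it gives $\mathbb{E}\|BM\rho\|^2=\mathbb{E}\|BM\|_{HS}^2/T\le2Km\|B\|_{HS}^2/T$. $\square$

**The Replacement Chain** For $\bar n\le n$, define

$$H_j\triangleq G_j+\sum_{j<i\le \bar n}V_i,\qquad0\le j\le \bar n.$$

These laws lead from the sum $H_0$ to the Gaussian $H_{\bar n}$. Coupling the first $j$ summands independently with $G_j$ gives

$$W_2(BH_0,BH_j)\le\sqrt{2j}\,\|B\|_{HS}. \tag{6}$$

Starting from an integer $j_0\ge2K$, set $j_{r+1}=\min(\bar n,\,j_r+\lfloor j_r/(2K)\rfloor)$ until $\bar n$ is reached. If $\bar n\le j_0$, no steps are needed and (6) with $j=\bar n$ suffices. Every step except possibly the last satisfies

$$j_{r+1}\ge\Big(1+\frac1{4K}\Big)j_r. \tag{7}$$

Consider a step from $j$ to $j+m$, so that $Km\le j/2$. The pair $(H_j,H_{j+m})$ has the form of Lemma 4 with

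$$R_0=\sum_{j+m<i\le \bar n}V_i,\qquad T=j-m(K-1)\ge\frac j2,\qquad\mathrm{Cov}(R)=(\bar n-Km)I\succeq\frac {\bar n}2I. \tag{8}$$

**Proof of the First Part** Let

$$w\triangleq\max_{\mathcal A\subseteq\{1,\dots,n\}}W_2\Big(\sum_{i\in\mathcal A}V_i,\ G_{|\mathcal A|}\Big)<\infty,$$

and relabel so that the maximum is attained at $\mathcal A=\{1,\dots,\bar n\}$. The vector $R_0$ in (8) is one of the sums in this maximum. Lemma 2 therefore gives

$$J(R)\le\frac{4d}{\bar n}+\frac{16w^2}{j^2}.$$

By Lemma 4,

$$W_2(H_j,H_{j+m})\le\frac12\sqrt{jJ(R)}\le\sqrt{\frac{dj}{\bar n}}+\frac{2w}{\sqrt j}.$$

Put $q=(1+\frac1{4K})^{-1/2}$, which satisfies $(1-q)^{-1}\le10K$. Summing over the starting points of the steps and using (7), we get $\sum_r\sqrt{j_r/\bar n}\le10K$ and $\sum_rj_r^{-1/2}\le10K/\sqrt{j_0}$. Together with (6), this yields

$$w=W_2(H_0,H_{\bar n})\le\sqrt{2j_0d}+10K\sqrt d+\frac{20K}{\sqrt{j_0}}\,w.$$

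Choose $j_0=\lceil1600K^2\rceil$. The last term is then at most $w/2$, so $w\le134K\sqrt d$. Since $W_2(S_n,G)\le w/\sqrt n$, the bound on $\omega_n$ follows. Lemma 2 then gives the bound on the divergence.

**Proof of the Second Part** Take $\bar n=n$ and $j_0=\lceil2K\rceil$. By (8) and the second bound of Lemma 4, each step costs at most $\|B\|_{HS}$. By (7) there are at most $1+5K\log n$ steps. With (6),

$$\sqrt n\,W_2(BS_n,BG)\le\big(\sqrt{2j_0}+1+5K\log n\big)\|B\|_{HS}.\qquad\square$$

## C Proof of Theorem 2

Write $\ell=\ell_V(k)$.

**Lower Bound** Let $O$ consist of the $n$ observations $V_i+G_k^{(i)}$, with independent noises. Then $\mathbb{E}\|\mathbb{E}[S_n|O]\|^2=d\ell$. Couple $G$ optimally with $S_n$, conditionally independently of the other variables given $S_n$. Data processing and (F4) give $I(G;O)\le nd/(2k)$. Applying (F3) to the law of $G$ given $O$ yields $\mathbb{E}\|\mathbb{E}[G|O]\|^2\le nd/k$. Conditional expectation is a contraction in $L^2$, so

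$$\sqrt{d\ell}\le W_2(S_n,G)+\sqrt{nd/k}.$$

**Upper Bound** The classical argument truncates large values. In its place, we subtract a low-rate description of $V$.

**Lemma 5** (**Truncation**)**.** *For every $\varepsilon>0$, there is an isotropic $(2k+1)$-subgaussian vector $\tilde V$, defined jointly with $V$, such that $\mathbb{E}\|V-\tilde V\|^2\le4d\ell+\varepsilon$.*

*Proof.* Let $Q$ be any variable defined jointly with $V$, and let $Z=V+G_k$ with noise independent of $(V,Q)$. By the chain rule and data processing, $I(V;Z)\le I(V;Q)+I(V;Z|Q)$. Apply the lower bound in (F4) on the left, and the upper bound conditionally on $Q$ on the right. This gives

$$\mathbb{E}\|\mathbb{E}[V|Q]\|^2\le d\ell+2k\,I(V;Q). \tag{9}$$

Let $\bar V$ be a conditional expectation of $V$ on a finite partition, chosen so that $\mathbb{E}\|V-\bar V\|^2\le\varepsilon/2$. We construct an optimal rate-distortion channel for $\bar V$, as in [5]. Put $\lambda=2k$ and maximize

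$$\Psi(\nu)\triangleq\mathbb{E}\log f_\nu(\bar V),\qquad f_\nu(x)\triangleq\int e^{-\|x-y\|^2/(2\lambda)}\,\nu(dy),$$

over probability measures $\nu$ on $\mathbb{R}^d$. Projecting $\nu$ onto the convex hull of the support of $\bar V$ does not decrease $\Psi$, so a maximizer $\nu$ exists by compactness. Differentiating toward a point mass gives

$$c(y)\triangleq\mathbb{E}\,\frac{e^{-\|\bar V-y\|^2/(2\lambda)}}{f_\nu(\bar V)}\le1\qquad\text{for all }y\in\mathbb{R}^d.$$

Since $\int c\,d\nu=1$, we have $c=1$ for $\nu$-almost every $y$.

Given $V$, draw $Q$ from the law $e^{-\|\bar V-y\|^2/(2\lambda)}\nu(dy)/f_\nu(\bar V)$. Then $Q\sim\nu$, and completing the square shows that

$$\mathbb{E}\big[e^{\langle\theta,\bar V-Q\rangle}\,\big|\,Q\big]=e^{\lambda\|\theta\|^2/2}\,c(Q+\lambda\theta)\le e^{\lambda\|\theta\|^2/2}.$$

Thus $\bar V-Q$ is $2k$-subgaussian. Differentiating at $\theta=0$ gives $Q=\mathbb{E}[\bar V|Q]=\mathbb{E}[V|Q]$. Comparing $\nu$ with the point mass at the origin, we obtain

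$$I(V;Q)=-\frac{\mathbb{E}\|\bar V-Q\|^2}{2\lambda}-\Psi(\nu)\le\frac{\mathbb{E}\|\bar V\|^2-\mathbb{E}\|\bar V-Q\|^2}{2\lambda}=\frac{\mathbb{E}\|Q\|^2}{4k}.$$

Substituting into (9) yields $\mathbb{E}\|Q\|^2\le2d\ell$.

Finally, $\mathrm{Cov}(\bar V-Q)\preceq I$. Let $\zeta$ be an independent centered Gaussian with covariance $I-\mathrm{Cov}(\bar V-Q)$, and put $\tilde V=\bar V-Q+\zeta$. This vector is isotropic and $(2k+1)$-subgaussian. The vectors $V-\bar V$, $Q$ and $\zeta$ are orthogonal in $L^2$, and $\mathbb{E}\|\zeta\|^2=\mathbb{E}\|V-\bar V\|^2+\mathbb{E}\|Q\|^2$. Therefore

$$\mathbb{E}\|V-\tilde V\|^2=2\,\mathbb{E}\|V-\bar V\|^2+2\,\mathbb{E}\|Q\|^2\le\varepsilon+4d\ell.\qquad\square$$

Now take independent copies of $(V,\tilde V)$, and let $\tilde S_n$ be the normalized sum of the second entries. The differences are centered, so $\mathbb{E}\|S_n-\tilde S_n\|^2\le4d\ell+\varepsilon$. Apply Theorem 1 to $\tilde S_n$, use $2k+1\le3k$, and let $\varepsilon\to0$. This proves Theorem 2. $\square$

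**Proof of Corollary 1** The lower bound of Theorem 2 gives (a)⇒(c), by letting $k\to\infty$ and then $n\to\infty$. Lemma 5 gives (c)⇒(d). The coupling argument just used gives (d)⇒(a). Lemma 2 gives (a)⇒(b). For (b)⇒(a), the triangle inequality and (F3) yield

$$\omega_n\le2\sqrt t+\sqrt{\tfrac{2(1+t)}dD_{KL}(S_n+G_t,G_{1+t})},$$

and we let $n\to\infty$ and then $t\to0$. $\square$

## D Proof of Theorem 3

**Superposed Sources** Let $X^*=BG_{1+t}$ and $Y^*=AX^*+\Xi$. The pairs $(X,Y)$ and $(X^*,Y^*)$ share the same channel. By Lemma 2, their divergence is $D_{KL}(X,X^*)\le d\omega_n^2/(2t)$.

They also share their first two moments. The posterior of $X^*$ is therefore $\mathcal N(\mu(y),\Sigma)$, where $\mu$ is the best linear estimator of $X$. The chain rule gives

$$\tfrac12\log|2\pi e\Sigma|-h(X|Y)=\mathbb{E}\,D_{KL}\big(p_{X|Y},\mathcal N(\mu(Y),\Sigma)\big)\le\frac{d\omega_n^2}{2t}. \tag{10}$$

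This is the lower bound on $N(X|Y)$. Since $\mathbb{E}\,\mathrm{Cov}(X|Y)\preceq\Sigma$ and $\log|\cdot|$ is concave,

$$N(X|Y)\,e^{2\gamma}=\exp\Big(\tfrac1d\mathbb{E}\log|\mathrm{Cov}(X|Y)|\Big)\le|\Sigma|^{1/d}.$$

Together with (1) and (10), this proves the first part.

For Corollary 2, conditional independence and orthogonality give

$$\tfrac2d\,\mathrm{Tr}\,\Sigma-D(0)=\tfrac2d\,\mathbb{E}\|\mathbb{E}[X|Y]-\mu(Y)\|^2.$$

By (F3) and (10), the right-hand side is at most $2\|\Sigma\|_{op}\,\omega_n^2/t$.

**Subgaussian Posteriors** The upper bound is (1). For the lower bound, fix $y$ and let $V^{(0)}$ be the posterior in isotropic position. Let $V^{(r+1)}$ be the difference of two independent copies of $V^{(r)}$, divided by $\sqrt2$. Write $h_r=h(V^{(r)})$ and $\gamma_y=\frac1dD_{KL}(V^{(0)},G)$. These quantities are finite by (F1) and (F3). By affine invariance,

$$\log\frac{U(0)}{2N(X|Y)}=\frac2d\,\mathbb{E}_y[h_1-h_0],\qquad\gamma=\mathbb{E}_y\gamma_y. \tag{11}$$

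We first show that the entropy increments at most double, adapting the fibring argument of [18]. Let $Z_1,\dots,Z_4$ be independent copies of $V^{(r)}$, and put

$$Q_\pm=\frac{Z_1\pm Z_3}{\sqrt2},\qquad Q'_\pm=\frac{Z_2\pm Z_4}{\sqrt2},\qquad R_\pm=\frac{Q_\pm-Q'_\pm}{\sqrt2}.$$

The pair $(R_-,R_+)$ is an orthogonal image of $\big(\frac{Z_1-Z_2}{\sqrt2},\frac{Z_3-Z_4}{\sqrt2}\big)$, and $R_-$ is distributed as $V^{(r+2)}$. Conditioning further, and then applying (F1) given $(Q_-,Q'_-)$, we obtain

$$2h_{r+1}=h_{r+2}+h(R_+|R_-)\ge h_{r+2}+h(R_+|Q_-,Q'_-)\ge h_{r+2}+h(Q_+|Q_-).$$

Since $h(Q_+|Q_-)=2h_r-h_{r+1}$, it follows that $h_{r+2}-h_{r+1}\le2(h_{r+1}-h_r)$. Hence, for $n=2^r$,

$$h_r-h_0\le(n-1)(h_1-h_0).$$

The vector $V^{(r)}$ is a normalized sum of $n$ independent isotropic $\kappa$-subgaussian vectors, and $J(V^{(r)})\le Ld$ by (F1). Theorem 1 and (F3) give $h(G)-h_r\le C\kappa d\sqrt{L/n}$. Therefore

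$$\gamma_y\le(n-1)\frac{h_1-h_0}d+C\kappa\sqrt{\frac Ln}.$$

If $\gamma_y>0$, let $n\in\{1,2,4,\dots\}$ be the least value with $n\ge x\triangleq4C^2\kappa^2L/\gamma_y^2$. Then $n-1\le2x$ and the last term is at most $\gamma_y/2$. Consequently,

$$\frac{h_1-h_0}d\ge\frac{\gamma_y}{4x}=\frac{\gamma_y^3}{16C^2\kappa^2L}.$$

The final bound also holds when $\gamma_y=0$, by (F1). Substituting it into (11) and applying Jensen's inequality completes the proof. $\square$
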